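\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,fullpage,natbib}
\usepackage[hidelinks]{hyperref}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\HD}{\mathrm{HD}}
\newcommand{\HA}{\mathrm{HA}}
\newcommand{\hD}{\mathrm{hD}}
\newcommand{\hA}{\mathrm{hA}}
\newcommand{\CM}{\mathrm{C}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\olA}{\overline{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Short Proofs for the Comparison and the Complexity\\ of Rolling Stock Scheduling Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Passenger railways schedule their train units with integer programs, two prominent ones being the Composition model and the Hypergraph model. For the setting of Netherlands Railways (NS), Grimm, Hoogervorst, and Bornd\"orfer related the optimal values of these models and showed that the scheduling problem is strongly NP-hard. We give elementary proofs of both results. The comparison rests on the observation that the parking variables of one model are the slack variables of the other. It also shows that one of the claimed equalities between linear programming bounds needs a hypothesis, such as one-sided shunting, without which it fails on three trips. Hardness follows from a gadget-free reduction from Vertex Cover that uses one train unit type, two stations, and trains of one or two units.
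\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Rolling Stock Scheduling, Integer Programming, Computational Complexity}

\section{Introduction}

Train units can be coupled and uncoupled during the day, so a rolling stock schedule has to keep track of both the trains and the units parked at the stations. The Composition model of \citet{fioole2006} does this with a flow of whole compositions and a set of inventory constraints. The Hypergraph model of \citet{borndoerfer2016} uses a flow of single units, whose joint movements are tied together by hyperarcs.

\citet{grimm2023} study these models in a setting patterned on NS and state two theorems. Their Theorem~1 compares the integer and fractional optima of the Composition model and of four variants of the Hypergraph model. Their Theorem~3 says that the problem is strongly NP-hard for a single train unit type. We keep their numbering and most of their notation.

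Our contributions are threefold. First, we prove the comparison by explicit formulas, without the max-flow min-cut theorem or flow decomposition. Second, we correct its statement. The equality of the linear programming bounds in part~e) is false in the stated generality, as we show by an example. We prove it under a condition that covers one-sided shunting, and we prove every other assertion of the theorem, including the integer case of~e), with no added hypothesis. Third, we replace the 3SAT construction behind the hardness theorem by a two-paragraph reduction, which gives the theorem in full and for a smaller class of instances. Its only computation is the identity
\[
 |X|-|X\sd e|=2\,|X\cap e|-|e|
\]
for the symmetric difference of two sets.

Section~\ref{sec:problem} defines the problem, and Section~\ref{sec:literature} relates our arguments to earlier ones. Section~\ref{sec:models} contains the models and the proofs. The hardness proof in Section~\ref{sec:complexity} depends on Section~\ref{sec:problem} alone. Section~\ref{sec:conclusion} concludes.

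\section{The Rolling Stock Scheduling Problem}
\label{sec:problem}

We spell out the NS setting, given by assumptions i)--iv) of \citet{grimm2023}. Each trip $t\in T$ has two \emph{events}, a departure and a later arrival, each at a given station and time. It also has a list $P_t$ of \emph{compositions}, which are nonempty rows of train units of specified types. Units travel only on these trips.

The \emph{connections} $c\in C$ are disjoint sets of events. Each consists of one arrival and one or two later departures, or of two arrivals and one later departure, all at one station. A connection has a list $H_c$ of \emph{composition changes}. A change selects a composition for every event of $c$ and matches some arriving units with departing units of the same type, using at least one unit of each selected composition. The matched units \emph{continue}.

All other units, including those at events outside the connections, are \emph{shunted}: they are pulled into a depot on arrival, or pulled out of it on departure. There is one depot for each station and type. It has a prescribed start and end inventory, and for each type the two have the same total. The events of a station are ordered by the time at which they affect its depots, which may include a reallocation time.

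A \emph{schedule} chooses a composition for each trip and, in agreement with these, a change for each connection. It is \emph{feasible} if no depot stock ever becomes negative and each depot finishes with its end inventory. The problem asks for a feasible schedule of minimum cost.

\section{Comparison with Earlier Proofs}
\label{sec:literature}

The closest work is that of \citet{grimm2023}, and Table~\ref{tab:proofs} lists where our proofs depart from theirs. A journal version \citep{grimm2025} treats a second setting as well. We have seen only its abstract, which makes the equality of the bounds subject to assumptions. Our remarks, and the counterexample in particular, concern the preprint.

\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{lXX}
\toprule
Step & \citet{grimm2023} & This paper\\
\midrule
Inequalities a)--d) & rerouting and aggregation & the same\\
Equality in a), b) & converse left implicit & overlaps of intervals\\
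Depot flow in e) & max-flow min-cut theorem & slack variables\\
Composition flow in e) & asserted & one summation\\
Hardness & 3SAT, with clause and literal gadgets & Vertex Cover, one shuttle per vertex\\
Compositions used & single, and doubles with truth labels & single and double\\
\bottomrule
\end{tabularx}
\caption{Ingredients of the proofs.}
\label{tab:proofs}
\end{table}

\subsection{Bounds}

The tools in our comparison are classical. Writing a depot stock as a cumulative sum is part of the model of \citet{fioole2006}. Our interval formula is the northwest corner rule for transportation problems \citep[see][]{dantzig1963}. It amounts to running a depot first-in first-out, a familiar way of extracting vehicle schedules from time-space networks such as those of \citet{kliewer2006}.

\subsection{Complexity}

\citet{alfieri2006} prove NP-hardness when compositions are given implicitly by passenger demands and there are many unit types. \citet{maroti2006} and \citet{budai2010} study the related problem of rebalancing station inventories. As we recall their hardness proofs, they build gadgets from an instance of Independent Set, so the choice of a graph problem as the starting point is not new.

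The reduction of \citet{grimm2023} lets literal trains lend units to a clause train. It stores a truth value in the choice between two compositions that consist of the same two units. We borrow one device from their clause gadget, namely a connection at which a single must become a double and a double must become a single. Our observation is that this device alone suffices.

\section{Analytic Model Comparison}
\label{sec:models}

We first restate the five models of \citet{grimm2023}. Throughout, $x(F)$ stands for $\sum_{h\in F}x_h$.

\subsection{Modelling by Hyperflows}

The full hypergraph $G_\HD$ has an \emph{event node} $(\eps,p,r,n)$ for each event $\eps$ of a trip $t$, each $p\in P_t$, and each position $n$ of $p$, where $r$ is the type in that position. The trip hyperarc $(t,p)$ leads from the departure nodes of $p$ to its arrival nodes, and these hyperarcs form the set $H_t$. A change is a hyperarc from the arrival nodes to the departure nodes of its continuing units. Let $K$ be the set of all trip and change hyperarcs.

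Each depot is a directed path of \emph{parking arcs} on nodes $0,1,\dots,\ell$: a start node, one node for each event at the station, and an end node. Every event node that can be shunted has a \emph{pull arc} to (for an arrival) or from (for a departure) the node of its event in the depot of its type. Other event nodes may have such an arc too. The \emph{sources} of a depot are its start node and the arrival nodes attached to it. Its \emph{sinks} are its end node and the departure nodes attached to it. We write $\tau(v)\in\{0,\dots,\ell\}$ for the place of a source or sink $v$ along the depot.

If a source $u$ and a sink $w$ of one depot satisfy $\tau(u)<\tau(w)$, they are joined by a unique path of pull and parking arcs. Let $\olA$ contain a \emph{direct arc} $uw$ for each such path. The hypergraph $G_\HA$ has a set $A\subseteq\olA$ of direct arcs in place of the pull and parking arcs. The small hypergraphs $G_\hD$ and $G_\hA$ arise from $G_\HD$ and $G_\HA$ by deleting $p$ from all node labels, and identifying nodes, and hyperarcs of the same kind, that become equal.

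On each of the four hypergraphs, the model minimizes a linear cost over the integer solutions of
\begin{align}
 &x(\delta^+(v))-x(\delta^-(v))=b_v &&\text{for all nodes } v, \label{eq:flow}\\
 &x(H_t)=1,\quad x(H_c)=1,\quad x\ge0 &&\text{for all } t\in T,\ c\in C. \label{eq:choice}
\end{align}
Here $\delta^+(v)$ and $\delta^-(v)$ are the hyperarcs leaving and entering $v$. The balance $b_v$ is the start inventory at a start node, minus the end inventory at an end node, and zero elsewhere. The bounds $x_h\le1$ for hyperarcs at event nodes are implied, since at most one unit of trip flow passes through such a node.

\subsection{Modelling by Composition Changes}

For an event $\eps$ in a connection, let $H_{\eps,p}$ be the set of changes that select $p$ at $\eps$. For $v=(\eps,p,r,n)$, let $S_v\subseteq H_{\eps,p}$ consist of those that shunt the unit at $v$. If $\eps$ is an event of trip $t$ that lies in no connection, put $S_v=\{(t,p)\}$.

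Suppose that an amount $s_v$ is shunted at each event node $v$. At start and end nodes, $s_v$ always denotes the prescribed inventory. The stock of a depot after its node $j$ is then
\[
 z_j(s)=\sum_{\text{sources }u:\ \tau(u)\le j}s_u\;-\sum_{\text{sinks }w:\ \tau(w)\le j}s_w .
\]
Call $s$ \emph{admissible} if, in every depot, $z_j(s)\ge0$ for all $j$ and $z_\ell(s)=0$. The Composition model $\CM$ has integer variables $x_h$, $h\in K$, subject to \eqref{eq:choice} and\footnote{\citet{grimm2023} impose the end inventory in the form $z_\ell\ge0$. This is equivalent: \eqref{eq:comp} conserves units, so the values $z_\ell$ of the depots of one type add up to zero.}
\begin{align}
 &x(H_{\eps,p})=x_{(t,p)}\quad\text{for all $t\in T$, $p\in P_t$, and events $\eps$ of $t$ in a connection}, \label{eq:comp}\\
 &\text{the amounts $x(S_v)$ are admissible.} \label{eq:stock}
\end{align}

\subsection{The NS Setting: Costs and Shunting Sides}

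As in \citet{grimm2023}, the costs of the models are aligned by three assumptions.
\begin{itemize}
\item[v)] A direct arc costs as much as the path it replaces.
\item[vi)] Parking is free, and model $\CM$ adds the cost of the pull arc at $v$, if any, to each hyperarc in $S_v$.
\item[vii)] Deleting the composition labels does not change the cost of a hyperarc.
\end{itemize}
The next condition does not appear there, and we assume it only where we say so.
\begin{itemize}
\item[viii)] For every event $\eps$ in a connection and every composition $p$ of its trip, some unit of $p$ continues in all changes of $H_{\eps,p}$.
\end{itemize}
It holds if at each such event only one end of the train may be shunted, because the unit at the other end then always continues.

\subsection{Model Comparison}

Let $\nu_\IP(\mathrm M)$ and $\nu_\LP(\mathrm M)$ be the optimal values of a model $\mathrm M$ and of its linear relaxation, with value $\infty$ in case of infeasibility.

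\begin{theorem}\label{thm:comparison}
In an NS setting, the following holds for $\MP\in\{\LP,\IP\}$:
\[
\begin{array}{ll@{\qquad\quad}ll}
 \text{a)} & \nu_\MP(\HA)\ge\nu_\MP(\HD), & \text{b)} & \nu_\MP(\hA)\ge\nu_\MP(\hD),\\[2pt]
 \text{c)} & \nu_\MP(\HA)\ge\nu_\MP(\hA), & \text{d)} & \nu_\MP(\HD)\ge\nu_\MP(\hD),\\[2pt]
 \text{e)} & \nu_\MP(\CM)\ge\nu_\MP(\HD).
\end{array}
\]
Equality holds in a) and b) if $A=\olA$. It holds in e) if $\MP=\IP$ or if viii) is satisfied. Only c) and d) use assumption vii).
\end{theorem}

\begin{proof}
All constructions below preserve integrality, so they serve for both values of $\MP$. For a) and b), reroute the flow of each direct arc along its path. For c) and d), add up the flows of identified hyperarcs. Both operations preserve \eqref{eq:flow} and \eqref{eq:choice}, and they preserve the cost by v) and vii), respectively.

For the rest, we solve \eqref{eq:flow} for the depot variables of $\HD$ or $\hD$. Let $x$ be a vector on the trip and change hyperarcs that satisfies \eqref{eq:choice}, and put
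\[
 s_v=x(\text{trip hyperarcs at }v)-x(\text{change hyperarcs at }v)
\]
for each event node $v$. Equation \eqref{eq:flow} at $v$ says that the pull arc carries $s_v$, or that $s_v=0$ if there is no pull arc. The sum of the equations at the depot nodes $0,\dots,j$ then says that the parking arc leaving $j$ carries $z_j(s)$, or that $z_\ell(s)=0$ if $j=\ell$. These sums are equivalent to the original equations. Hence:
\begin{itemize}
\item[$(*)$] $x$ extends to a solution of the depot model if and only if $s$ is nonnegative, zero at event nodes without a pull arc, and admissible. The extension is unique.
\end{itemize}

\emph{Equality in a) and b).} Take a solution of the depot model and fix a depot. As $z_\ell(s)=0$, its sources and its sinks have the same total amount $\sigma$. Cut $[0,\sigma)$ into consecutive intervals $I_u$ of length $s_u$, one per source in the order of $\tau$, with ties broken arbitrarily. Cut it likewise into intervals $J_w$ for the sinks, and set
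\[
 y_{uw}=\operatorname{length}(I_u\cap J_w).
\]
If $\tau(u)>\tau(w)$, then $z_{\tau(w)}(s)\ge0$ shows that $J_w$ ends no later than $I_u$ begins. So $y$ is supported on $\olA$. Its total at each source or sink $v$ is $s_v$, so using $y$ in place of the pull and parking flows, in every depot, solves the direct model. By uniqueness in $(*)$, rerouting gives back the original solution, and the costs therefore agree.

\emph{Part e).} Let $v=(\eps,p,r,n)$ belong to trip $t$. If $\eps$ is in no connection, then $s_v=x(S_v)$. Otherwise the changes at $v$ are those in $H_{\eps,p}\setminus S_v$, so
\begin{equation}\label{eq:key}
 s_v=x_{(t,p)}-x(H_{\eps,p})+x(S_v).
\end{equation}
Under \eqref{eq:comp}, then, $s_v=x(S_v)$ at all event nodes. This amount is nonnegative, and zero if $v$ has no pull arc, so the condition in $(*)$ becomes \eqref{eq:stock}. Thus the solutions of $\CM$ correspond to the solutions of $\HD$ that satisfy \eqref{eq:comp}, at equal cost by vi). This proves the inequality.

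For equality, we show that every solution of $\HD$ satisfies \eqref{eq:comp}. Given $\eps$ and $p$, there is a node $v=(\eps,p,r,n)$ with $x(S_v)=0$. Under viii), take the unit that always continues. If $x$ is integer, at most one change of $H_{\eps,p}$ is used, and it lets some unit of $p$ continue. Now $s_v\ge0$ and \eqref{eq:key} give $x(H_{\eps,p})\le x_{(t,p)}$. Summed over $p\in P_t$, both sides equal $1$ by \eqref{eq:choice}, so all these inequalities are tight.
\end{proof}

Let $P_\LP(\mathrm M)$ be the polytope of the relaxation and $P_\IP(\mathrm M)$ its integer hull. The constructions for a) and e) leave the variables in $K$ untouched, which gives the polyhedral form of the result.

\begin{corollary}
If $A=\olA$, then $P_\MP(\HA)|_K=P_\MP(\HD)|_K\supseteq P_\MP(\CM)$. The inclusion is an equality if $\MP=\IP$ or if viii) is satisfied.
\end{corollary}

\subsection{The Shunting Condition}

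\citet{grimm2023} state $\nu_\LP(\HD)=\nu_\LP(\CM)$ without viii), taking \eqref{eq:comp} for granted in the passage from $\HD$ to $\CM$. The following instance shows that some such condition is needed.

A red unit $\mathsf r$ and a blue unit $\mathsf b$ start and end at a home station. Trip $t_1$ takes them to an away station, as $\mathsf{rb}$ or as $\mathsf{br}$. Its follow-on trip $t_2$ and a later, unconnected trip $t_3$ return home, each as $\mathsf r$ or as $\mathsf b$. The only connection, from $t_1$ to $t_2$, has four changes: either unit may be uncoupled from either composition. The hyperarc $(t_1,\mathsf{rb})$ costs $1$, each of the two changes out of $\mathsf{br}$ costs $1$, and everything else is free. Assumptions v)--vii) hold, the last because no two nodes differ only in their composition.

Model $\CM$ is feasible, and by \eqref{eq:comp} each of its fractional solutions costs $x_{(t_1,\mathsf{rb})}+x_{(t_1,\mathsf{br})}=1$. In $\HD$, give value $\frac12$ to all six trip hyperarcs and to the two changes out of $\mathsf{rb}$, and value $0$ to the other two changes. This satisfies \eqref{eq:choice}. The two half units of $\mathsf{rb}$ continue on $t_2$, one in each change. The two half units of $\mathsf{br}$ take their pull arcs into the depots and leave on $t_3$, so \eqref{eq:flow} holds as well. Therefore
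\[
 \nu_\LP(\HD)\le\tfrac12<1=\nu_\LP(\CM).
\]

\subsection{The NS Setting: Complexity}
\label{sec:complexity}

Vertex Cover asks, for a graph $(U,E)$ and an integer $k\le|U|$, whether some set of at most $k$ vertices meets every edge. It is NP-complete \citep{karp1972}. We regard edges as two-element sets. With one unit type, we call the compositions of one and of two units \emph{single} and \emph{double}.

\begin{theorem}\label{thm:hardness}
Rolling stock scheduling in the NS setting is strongly NP-hard. This holds already for deciding feasibility with one train unit type, two stations, no splits or joins, and only the compositions single and double.
\end{theorem}

\begin{proof}
Given $(U,E)$ and $k$, write $E=\{e_1,\dots,e_m\}$ and put $e_0=e_{m+1}=\emptyset$. The home depot starts and ends with $|U|+k$ units, and the away depot with none. Each vertex is a train, that is, a chain of follow-on trips, which runs from home to away and back $m+1$ times. Every trip may be single or double. All trains run at the same times, and stops are long enough that all pull-ins precede all pull-outs. At the $i$th away stop, the trains in $e_{i-1}\sd e_i$ must switch: a single takes on a rear unit, and a double gives up its rear unit. At every other connection the composition is kept. The instance has $2(m+1)|U|$ trips and no costs, and all its numbers are $O(|U|+m)$.

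A schedule is determined by the set $X\subseteq U$ of trains that start as doubles, and every $X$ gives a schedule. By induction, the doubles after the $i$th away stop are the trains in $X\sd e_i$. The home depot hands out $|U|+|X|$ units at the start, gets as many back at the end, and is not used in between. Its constraints therefore hold exactly if $|X|\le k$. The away depot needs to be checked only at the end of each stop, and after the $i$th it holds
\[
 |X|-|X\sd e_i|=2\,|X\cap e_i|-|e_i|
\]
units. For $i=m+1$ this is zero, as required. For $1\le i\le m$ it is nonnegative exactly if $X$ meets $e_i$. So the schedule is feasible if and only if $X$ is a vertex cover of size at most $k$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Both theorems come down to counting the units in a depot. In the comparison, this count determines the depot variables, and it identifies the Composition model with the full Hypergraph model strengthened by the equations \eqref{eq:comp}. These equations are automatic for integer solutions and under one-sided shunting, while under two-sided shunting they can strictly improve the linear programming bound. In the reduction, the same count tests one edge of a graph at each stop.

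\end{document}
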